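# Variable selection in linear random coefficient models: An elementary proof of sign-consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermann and Holzmann showed that the adaptive LASSO, applied to squared residuals, recovers the signs of the variances and covariances in a linear random coefficient model. We give a short proof of their theorem which treats fixed and diverging dimension together. Sign-consistency is obtained from the variance formula for a sample mean, Markov's inequality and a direct comparison of two values of the LASSO criterion. The conditions on the rates are unchanged, while sub-Gaussianity and the upper eigenvalue bounds are replaced by weaker moment conditions. The weakening matters: the original eigenvalue assumption turns out to force bounded dimension, whereas ours admits independent covariates with three support points. A brief proof of the accompanying identification theorem is included.

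**Keywords.** Adaptive LASSO, moment conditions, random coefficients, sign-consistency

## 1 Introduction

When the effect of a covariate may differ between individuals, one wants to learn from the data which effects vary and which of them vary together. A standard framework for this question is the model

$$Y=X^\top A,\qquad X=(1,W^\top)^\top\in\mathbb R^p, \tag{1}$$

in which the unobserved coefficient vector $A$ is independent of the covariates $W$.

Estimation of the first two moments of $A$ goes back to Hildreth and Houck (1968) and Swamy (1970). Hermann and Holzmann (2021), cited below as HH, identify these moments from three support points per covariate. They then prove sign-consistency of the adaptive LASSO of Zou (2006) for the covariance matrix, for fixed $p$ (their Theorem 8) and for $p^4/n\to0$ (their Theorem 10). See Hermann (2021) for related results, and Botosaru and Powell (2026) for an extension of the identification theory to panels.

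Our main subject is Theorem 10 of HH. Its difficulty is that the responses are squared residuals, all depending on the same estimate of the mean. HH handle this by truncating the coefficients and combining sub-exponential tail bounds with a covering argument. They further use spectral-norm concentration of the Gram matrix, a perturbation bound for its inverse, and the primal-dual witness lemma of Zhou, van de Geer and Bühlmann (2009).

We need none of these tools, for two reasons. First, plain moment bounds in the Frobenius norm show that estimating the mean changes the score by $O_P(p^3/n)$. This is negligible against the leading order $p/\sqrt n$ under exactly the assumed condition $p^4/n\to0$. Second, the adaptive weights of the zero parameters are so large that false positives can be excluded directly for every minimizer.

Several ingredients are borrowed. The three-term expansion of the score and the trace bound for its leading term come from HH, and our bound on the other two terms is a quantitative form of their argument for fixed $p$. Proving a rate first and then invoking stationarity is the scheme of Fan and Li (2001), Fan and Peng (2004) and Zou (2006). Fan and Peng also control a growing Hessian through the variances of its entries. The comparison of criterion values is the usual basic inequality for the LASSO, see Bühlmann and van de Geer (2011) and, with weights, Zou and Zhang (2009, Theorem 3.1).

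Section 2 deals with identification. Section 3 states the selection theorems and compares their hypotheses with those of HH. The proofs follow in Section 4, and a supplement verifies an example with $p\to\infty$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_1$ for the $\ell_1$ norm. For an index set $S$, the symbols $u_S$, $H_S$ and $C_{SS}$ denote a subvector, a selection of columns and a principal submatrix. A minimum over the empty set is $\infty$, and conditions on empty matrices are void.

## 2 Identification of means and covariances

Let $A$ have finite second moments, mean $\mu^*$ and covariance matrix $\Sigma^*$, and put $m=p(p+1)/2$. For a symmetric $p\times p$ matrix $M$ and $x\in\mathbb R^p$, define the vectors

$$\operatorname{vec}(M)=\big((M_{jj})_j,\ (M_{jk})_{j<k}\big),\qquad \mathrm v(x)=\big((x_j^2)_j,\ (2x_jx_k)_{j<k}\big)$$

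in $\mathbb R^m$. They satisfy

$$\mathrm v(x)^\top\operatorname{vec}(M)=x^\top Mx,\qquad \|\mathrm v(x)\|^2\le 2\|x\|^4. \tag{2}$$

With $V=\mathrm v(X)$ and $\sigma^*=\operatorname{vec}(\Sigma^*)$, independence gives

$$\mathbb E[Y\mid X]=X^\top\mu^*,\qquad \operatorname{Var}(Y\mid X)=V^\top\sigma^*. \tag{3}$$

**Theorem 1** (HH, Theorem 4). *Let the support of $W$ contain $T_1\times\dots\times T_{p-1}$, where each $T_j$ has three elements. Then there are $m$ support points $w$ whose vectors $\mathrm v(1,w)$ form a basis of $\mathbb R^m$, and (3) identifies $\mu^*$ and $\Sigma^*$. If instead some $W_j$ takes only two values, then identification fails among the positive definite covariance matrices.*

We prove this by viewing (3) as polynomials in $W$, as do Gaillac and Gautier (2021) and Botosaru and Powell (2026), and by the classical argument for polynomials vanishing on a grid (Alon, 1999, Lemma 2.1). The Gaussian perturbation for the converse is that of HH.

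## 3 Sign-consistency of the adaptive LASSO

Let $(X_i,A_i)$, $i=1,\dots,n$, be independent copies of $(X,A)$. We observe $X_i$ and $Y_i=X_i^\top A_i$, and write $V_i=\mathrm v(X_i)$. Let $\hat\mu$ and $\hat\sigma^{\rm init}$ be estimators of $\mu^*$ and $\sigma^*$, which may depend on this sample in any way.

Define $H\in\mathbb R^{n\times m}$ to have rows $V_i^\top/\sqrt n$, and $y\in\mathbb R^n$ to have entries $(Y_i-X_i^\top\hat\mu)^2/\sqrt n$. For $\lambda_n>0$ the adaptive LASSO is

$$\hat\sigma\in\underset{\beta\in\mathbb R^m}{\arg\min}\ \Big(\|y-H\beta\|^2+2\sum_{k=1}^m\omega_k|\beta_k|\Big),\qquad \omega_k=\frac{\lambda_n}{|\hat\sigma^{\rm init}_k|}. \tag{4}$$

An infinite weight $\omega_k$ stands for the constraint $\beta_k=0$. Minimizers exist because all weights are positive.

Put $S=\{k:\sigma_k^*\ne0\}$, $s=|S|$ and $\sigma^*_{\min}=\min_{k\in S}|\sigma_k^*|$. The errors of the two regressions in (3) are

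$$e=X^\top(A-\mu^*),\qquad \delta=e^2-V^\top\sigma^*,$$

and both have conditional mean zero given $X$. We denote their sample copies by $e_i$ and $\delta_i$. The matrices

$$C=\mathbb E[VV^\top],\qquad B=\mathbb E[\delta^2VV^\top]$$

are those called $\mathrm C^\sigma$ and $\mathrm B^\sigma$ in HH.

### 3.1 Fixed dimension

**Assumption 1** (Fixed $p$). The law of $(X,A)$ does not depend on $n$, we have $\mathbb E\|A\|^4<\infty$ and $\mathbb E\|X\|^8<\infty$, and $C$ is positive definite.

The support condition of Theorem 1 guarantees the last requirement. Indeed, $\beta^\top C\beta=0$ makes $\beta^\top\mathrm v(1,w)$ vanish on the support of $W$.

**Theorem 2** (HH, Theorem 8). *Under Assumption 1, let $\hat\mu$ and $\hat\sigma^{\rm init}$ be $\sqrt n$-consistent, and let $\sqrt n\lambda_n\to0$ and $n\lambda_n\to\infty$. Then $\mathbb P(\operatorname{sign}\hat\sigma=\operatorname{sign}\sigma^*)\to1$ and*

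$$\sqrt n\,(\hat\sigma_S-\sigma_S^*)\xrightarrow{d}\mathcal N\big(0,\ C_{SS}^{-1}B_{SS}C_{SS}^{-1}\big).$$

### 3.2 Diverging dimension

Now $p$ and the law of $(X,A)$ may change with $n$. We abbreviate

$$r_n=p/\sqrt n .$$

**Assumption 2** (Growing $p$). For a constant $c\ge1$ independent of $n$:

- (B1) $\mathbb E X_j^8\le c$ and $\operatorname{Var}(A_j)\le c$ for every coordinate $j$ of $X$ and $A$,
- (B2) $\lambda_{\min}(C_{SS})\ge1/c$,
- (B3) $\operatorname{trace}(B)\le cp^2$,
- (B4) $p^4/n\to0$.

**Theorem 3** (Sign-consistency for diverging $p$). *Under Assumption 2, let $\|\hat\mu-\mu^*\|=O_P(\sqrt{p/n})$ and $\|\hat\sigma^{\rm init}-\sigma^*\|=O_P(r_n)$, and let*

$$\frac{\sqrt s\,\lambda_n}{\sigma^*_{\min}\,r_n}\to0,\qquad \frac{r_n}{\sigma^*_{\min}}\to0,\qquad \frac{\lambda_n}{r_n^2}\to\infty. \tag{5}$$

*Then, with probability tending to one, the minimizer in (4) is unique and $\operatorname{sign}\hat\sigma=\operatorname{sign}\sigma^*$.*

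**Remark 1** (Theorem 3 contains Theorem 10 of HH). HH impose the same rates on the two estimators, as well as (5) and (B4). They also assume the following, with constants that their proof takes to be independent of $n$:

- (A4) the coefficients have bounded fourth moments,
- (A5) $V-\mathbb EV$ is sub-Gaussian,
- (A6) $0<c_l\le\lambda_{\min}(C)\le\lambda_{\max}(C)\le c_u$,
- (A7) $\lambda_{\max}(B)$ is bounded.

By (A6) we have $\mathbb EX_j^2\le C_{jj}^{1/2}\le c_u^{1/2}$, and (A5) bounds the fourth central moment of $X_j^2$. Together with (A4) this gives (B1). Condition (B2) follows from $\lambda_{\min}(C_{SS})\ge\lambda_{\min}(C)$, and (B3) from $\operatorname{trace}(B)\le m\lambda_{\max}(B)$.

There is a good reason to avoid (A6).

**Proposition 4.** *Whenever $\mathbb E\|X\|^4<\infty$, we have $\lambda_{\max}(C)\ge\frac{p+1}{4}\lambda_{\min}(C)$.*

The large eigenvalue comes from the direction of the identity matrix, an effect familiar for Gaussian vectors. Thus (A6) can hold only for bounded $p$. Our proof of Theorem 3 makes no use of this fact, and Assumption 2 does allow $p\to\infty$.

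**Example 1.** Let the $W_j$ be independent and all uniform on $\{-1,0,1\}$, or all uniform on $[-1,1]$. Let the first five coefficients have a fixed law with finite fourth moments, and let the others be zero. This includes both models simulated by HH. For every sequence $p\ge5$ with $p^4/n\to0$, the hypotheses of Theorem 3 hold with $\lambda_n=r_n^{3/2}$ and the estimators given in the supplement.

## 4 Proofs of the main results

### 4.1 Proofs for Section 2

*Proof of Theorem 1.* Suppose a polynomial of degree at most two vanishes on $T_1\times\dots\times T_{p-1}$. A univariate quadratic with three roots is zero, so the polynomial vanishes on $\mathbb R\times T_2\times\dots\times T_{p-1}$. Treating the other coordinates in turn shows that it is the zero polynomial.

The entries of $\mathrm v(1,w)$ are nonzero multiples of distinct monomials of degree at most two. Hence no $\beta\ne0$ is orthogonal to $\mathrm v(1,w)$ for all $w$ in the grid, so these vectors contain a basis. If two parameter values give the same conditional moments (3), the differences are polynomials of degree at most two that vanish almost surely. By continuity they vanish on the support of $W$, and so the parameters agree.

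Conversely, let $W_j\in\{a,b\}$, and write $(w_j-a)(w_j-b)=(1,w^\top)M(1,w^\top)^\top$ with $M\ne0$ symmetric. If $\Sigma^*$ is positive definite, so is $\Sigma^*+\varepsilon M$ for small $\varepsilon>0$. Since $X^\top MX=0$, the coefficient laws $\mathcal N(\mu^*,\Sigma^*)$ and $\mathcal N(\mu^*,\Sigma^*+\varepsilon M)$ give the same law of $(Y,W)$. ∎

### 4.2 Proofs for Section 3

Introduce the Gram matrix, the score, and the score for known mean:

$$G=H^\top H=\frac1n\sum_{i=1}^nV_iV_i^\top,\qquad Z=H^\top(y-H\sigma^*),\qquad U=\frac1n\sum_{i=1}^n\delta_iV_i .$$

**Lemma 1.** *Under Assumption 2, if $\|\hat\mu-\mu^*\|=O_P(\sqrt{p/n})$, then*

$$\|G-C\|=o_P(1),\qquad \|U\|=O_P(r_n),\qquad \|Z-U\|=o_P(r_n).$$

*Proof.* Put $d=\hat\mu-\mu^*$. The $i$th residual is $e_i-X_i^\top d$, so that

$$Z-U=-2Nd+\frac1n\sum_{i=1}^n(X_i^\top d)^2V_i,\qquad N=\frac1n\sum_{i=1}^ne_iV_iX_i^\top .$$

By (B1) and Jensen's inequality, $\mathbb E\|X\|^8\le cp^4$ and $\mathbb E\|A-\mu^*\|^2\le cp$. Each of $G-C$, $U$ and $N$ is an average of $n$ centered i.i.d. terms. Using (2) and the independence of $A$ and $X$, we get

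$$
\begin{aligned}
n\,\mathbb E\|G-C\|^2&\le\mathbb E\|V\|^4\le4cp^4,\\
n\,\mathbb E\|U\|^2&=\operatorname{trace}(B)\le cp^2,\\
n\,\mathbb E\|N\|^2&=\mathbb E\big[e^2\|V\|^2\|X\|^2\big]\le2\,\mathbb E\|A-\mu^*\|^2\;\mathbb E\|X\|^8\le2c^2p^5 .
\end{aligned}
$$

Markov's inequality and (B4) give the first two claims. As $\mathbb E\|X\|^4\le\sqrt c\,p^2$, Markov's inequality also gives

$$\|Z-U\|\le2\|N\|\,\|d\|+\sqrt2\,\|d\|^2\,\frac1n\sum_{i=1}^n\|X_i\|^4=O_P\bigg(\sqrt{\frac{p^5}{n}}\sqrt{\frac pn}+\frac pn\,p^2\bigg).$$

This is $O_P(p^3/n)$, and $p^3/n=r_n\sqrt{p^4/n}=o(r_n)$. ∎

The second lemma is deterministic.

**Lemma 2.** *Let $K\ge1$ satisfy $\max_kG_{kk}\le K^2$ and $\lambda_{\min}(G_{SS})\ge K^{-2}$. Put $a=\|Z\|+\|\omega_S\|$ and suppose that*

$$3K^2a<\min\Big\{\sigma^*_{\min},\ \min_{k\notin S}\omega_k\Big\}. \tag{6}$$

*Then (4) has a unique minimizer $\hat\sigma$. It has the signs of $\sigma^*$, and*

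$$G_{SS}(\hat\sigma_S-\sigma^*_S)=Z_S-(\omega_k\operatorname{sign}\sigma_k^*)_{k\in S}. \tag{7}$$

*Proof.* Take any minimizer $\hat\sigma$ and set $h=\hat\sigma-\sigma^*$, $t=\|Hh\|$ and $\ell=\|h_{S^c}\|_1$. Every column $H_k$ has norm at most $K$, so

$$\|h_S\|\le K\|H_Sh_S\|\le K(t+K\ell). \tag{8}$$

The criterion is no larger at $\hat\sigma$ than at $\sigma^*$. Expanding the square, and then using the Cauchy–Schwarz inequality and (8), we find

$$t^2+2\sum_{k\notin S}\omega_k|h_k|\ \le\ 2Z^\top h+2\sum_{k\in S}\omega_k|h_k|\ \le\ 2a(\|h_S\|+\ell)\ \le\ 2Kat+4K^2a\ell .$$

By (6) the left side is at least $t^2+6K^2a\ell$. Hence $t\le2Ka$.

If $\hat\sigma_k\ne0$, the derivative of the criterion in coordinate $k$ exists and vanishes, that is,

$$\omega_k\operatorname{sign}\hat\sigma_k=Z_k-H_k^\top Hh. \tag{9}$$

Then $\omega_k\le a+Kt\le3K^2a$, and (6) forces $k\in S$. Thus $\ell=0$, and (8) gives $\|h\|\le2K^2a<\sigma^*_{\min}$. All signs are therefore correct. The equations (9) for $k\in S$ now read as (7), which determines $\hat\sigma$. ∎

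*Proof of Theorem 3.* We check the hypotheses of Lemma 2. By (B1), $C_{kk}\le4c$ for all $k$. In view of (B2) and $\|G-C\|=o_P(1)$, both conditions on $G$ hold for $K^2=5c$ with probability tending to one.

Let $\eta=\|\hat\sigma^{\rm init}-\sigma^*\|=O_P(r_n)$. The second condition in (5) gives $\eta\le\sigma^*_{\min}/2$ with probability tending to one. On that event the first condition yields

$$\|\omega_S\|\le2\sqrt s\,\lambda_n/\sigma^*_{\min}=o(r_n). \tag{10}$$

So $a=O_P(r_n)$ by Lemma 1. On the other hand $\sigma^*_{\min}/r_n\to\infty$, and the third condition in (5) gives

$$\min_{k\notin S}\frac{\omega_k}{r_n}\ \ge\ \frac{\lambda_n/r_n^2}{\eta/r_n}\ \xrightarrow{P}\ \infty .$$

Hence (6) holds with probability tending to one. ∎

*Proof of Theorem 2.* We have $\operatorname{trace}(B)\le\mathbb E[e^4\|V\|^2]\le2\,\mathbb E\|A-\mu^*\|^4\,\mathbb E\|X\|^8<\infty$. Since $p$ and $\sigma^*$ are fixed, all hypotheses of Theorem 3 hold, and sign-consistency follows. By (7), (10) and Lemma 1,

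$$\sqrt n\,(\hat\sigma_S-\sigma_S^*)=C_{SS}^{-1}\sqrt n\,U_S+o_P(1).$$

The central limit theorem for i.i.d. vectors gives $\sqrt n\,U_S\xrightarrow{d}\mathcal N(0,B_{SS})$. ∎

*Proof of Proposition 4.* For $u=\operatorname{vec}(I_p)$ we have $\|u\|^2=p$ and $u^\top V=\|X\|^2$. By (2),

$$\tfrac12p(p+1)\,\lambda_{\min}(C)\le\operatorname{trace}(C)=\mathbb E\|V\|^2\le2\,\mathbb E\|X\|^4=2u^\top Cu\le2p\,\lambda_{\max}(C).\qquad∎$$

## A Supplement: Verification of Example 1

Condition (B1) is immediate. Neither $\sigma_S^*$ nor $C_{SS}$ changes with $p$, and $C_{SS}$ is positive definite by Theorem 1. This gives (B2), and it gives (5) for $\lambda_n=r_n^{3/2}$ because $r_n\to0$. Only five bounded coordinates of $X$ enter $Y$, so $\mathbb E[\delta^2\mid X]$ and $\mathbb E[Y^4\mid X]$ are bounded uniformly in $p$. In particular $\operatorname{trace}(B)=O(\mathbb E\|V\|^2)=O(p^2)$, which is (B3).

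It remains to exhibit estimators with the required rates. Put $\alpha=\mathbb EW_1^2>0$ and $\gamma=\operatorname{Var}(W_1^2)>0$. The $m$ random variables

$$1,\qquad W_j/\sqrt\alpha,\qquad (W_j^2-\alpha)/\sqrt\gamma,\qquad W_jW_k/\alpha\quad(j<k)$$

are orthonormal. They are the entries of $LV$ for a square matrix $L$ with uniformly bounded entries, at most two of which are nonzero in each row. From $LCL^\top=I_m$ we obtain $\operatorname{trace}(C^{-1})=\|L\|^2=O(p^2)$. Likewise $D=\mathbb E[XX^\top]=\operatorname{diag}(1,\alpha,\dots,\alpha)$ has $\operatorname{trace}(D^{-1})=O(p)$.

The matrices $C$ and $D$ are known in this example. The estimators

$$\hat\mu=\frac1n\sum_{i=1}^nY_i\,D^{-1}X_i,\qquad \hat\tau=\frac1n\sum_{i=1}^nY_i^2\,C^{-1}V_i$$

are unbiased for $\mu^*$ and $\operatorname{vec}(\mathbb E[AA^\top])$. Since $\mathbb E[Y^4\mid X]$ is bounded, their mean squared errors are $O(\operatorname{trace}(D^{-1})/n)=O(p/n)$ and $O(\operatorname{trace}(C^{-1})/n)=O(r_n^2)$. Finally $\|\mu^*\|$ is bounded, so $\hat\sigma^{\rm init}=\hat\tau-\operatorname{vec}(\hat\mu\hat\mu^\top)$ satisfies $\|\hat\sigma^{\rm init}-\sigma^*\|=O_P(r_n)$. ∎
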